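# An exact Neyman–Pearson lemma under a fixed cap on replacements

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary inspects $n$ independent observations from one of two known laws and replaces at most $\ell<n/2$ of them. We determine optimal rules at every sample size. For arbitrary laws and every power loss, it suffices to use an increasing function of the middle $m=n-2\ell$ order statistics of the likelihood ratio. Under a monotonicity condition on hazard rates, which holds for Gaussian means and Gaussian scale batches, one explicit statistic gives an optimal test at every level. It is a sum of clipped scores in which each rank has its own clipping interval. It also gives exactly minimax confidence limits for a normal mean at the usual confidence levels.

At the breakdown boundary, where $m$ stays fixed, we obtain the limiting two-point risk for nonlattice batch models. For normal means, let $m=2h+1$ and let $\Lambda$ be the limiting expected number of clean observations with the wrong sign. The limit agrees with the known limit for binary data if and only if $\Lambda\ge h$. As $\Lambda\to0$ it is at most $\Lambda^{m-o(1)}$, while the majority vote has risk of order $\Lambda^{h+1}$.

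## 1 Introduction

Under independent contamination, testing between two laws has an exact finite-sample solution. Huber [2] showed that a sum of clipped log likelihood ratios is minimax, and he derived minimax confidence limits from it [3]. His argument treats one observation at a time. It does not apply to an adversary who sees the whole sample and may replace any $\ell$ entries.

Schubr [1] studies both models as the corrupted fraction approaches one half. Under independent contamination, his two-point limit depends on the clean laws only through their overlap, and a vote on likelihood signs attains it [1, Theorem 2.1]. Under a cap, he finds the critical limits for binary observations [1, Theorems 3.1–3.2].

**Questions addressed.** Under a cap, do the signs still carry all the usable information? If they do not, what is the optimal rule? Can it be found at finite $n$, as in Huber's theory?

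The signs are in general insufficient. The optimal rule discards $\ell$ observations at each end and clips the others to intervals that move *down* as the rank goes up.

**Main results.**

1. *Trimming* (Theorem 2.1). For all laws, all $n,\ell$ and all power losses, the problem reduces exactly to a monotone comparison between the $m$ largest likelihood ratios under one law and the $m$ smallest under the other.

2. *The optimal test* (Theorem 3.1). When the ratios of hazard rates and of reversed hazard rates are monotone, every test is dominated by a mixture of two threshold tests on one explicit statistic $T$.

3. *Normal means* (Theorems 4.1 and 4.2). For $m\ge2$, whenever the sign of $T$ has risk at most $1/4$, it is exactly minimax and strictly better than the majority vote. Inverting it gives minimax confidence limits.

4. *The breakdown boundary* (Theorems 5.1 and 5.2). For fixed $m$, the limiting risk of a nonlattice batch model depends only on $m$, the scaled overlap and the Chernoff parameter. For normal means we evaluate it in every case.

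**Relation to earlier work.** The closest finite-sample work is by Mo, Hespanha and Sinopoli [4]. They show that an optimal detector compares Hamming-type distances to two sets, and they construct it when $m=1$. Delgosha, Hassani and Pedarsani [5, 6] study the same model as classification under $\ell_0$ attacks. They regard the exact Gaussian classifier as intractable [5, Section 1] and prove asymptotic optimality results for trimmed sums. Theorem 3.1 gives the exact classifier when the Gaussian coordinates are iid given the label.

Error exponents are studied in [7, 8], sample complexity in [9], and estimation rates near breakdown in [10]. Adversarial testing risk is dual to an optimal transport problem [11], for which Yu [12] proves large deviation and central limit theorems. I know of no earlier explicit optimal test for continuous observations with $\ell\ge1$ and $m\ge2$.

**Notation.** The clean laws $P_0,P_1$ live on a standard Borel space $\Omega$. Fix $1\le\ell<n/2$ and $p\ge1$, and put $m=n-2\ell$. Let $N(x)$ be the set of sequences that differ from $x\in\Omega^n$ in at most $\ell$ positions. A rule is a Borel map $\phi:\Omega^n\to[0,1]$. With $X\sim P_b^{\otimes n}$ under $\mathbb E_b$, put

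$$\alpha(\phi)=\mathbb E_0\sup_{N(X)}\phi,\qquad \beta(\phi)=\mathbb E_1\sup_{N(X)}(1-\phi),$$

$$\mathcal E(c_0,c_1)=\inf_\phi\{c_0\alpha(\phi)+c_1\beta(\phi)\},\qquad R_p=\inf_\phi\max_{b\in\{0,1\}}\mathbb E_b\sup_{N(X)}|\phi-b|^p,$$

where $c_0,c_1\ge0$. The suprema are universally measurable, and $R_p$ is the capped risk of [1]. Vectors are ordered coordinatewise, and "increasing" is meant weakly. An *upper set* is a Borel set with increasing indicator.

## 2 Reduction to the middle order statistics

We first remove the adversary from the problem. This requires no assumption on the clean laws.

### 2.1 Statement

Let $L=\log(dP_1/dP_0)\in[-\infty,\infty]$. For a sample $y$, sort $L(y_1),\dots,L(y_n)$ and delete the $\ell$ smallest and the $\ell$ largest values. Call the remaining vector $Z(y)=(z_1\le\dots\le z_m)$.

Let $\mu_0$ be the law of the $m$ largest among $n$ clean values of $L$ under $P_0$. Let $\mu_1$ be the law of the $m$ smallest under $P_1$. Both vectors are listed in increasing order.

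**Theorem 2.1.** *If $g$ is increasing with values in $[0,1]$, then $\alpha(g\circ Z)=\int g\,d\mu_0$ and $\beta(g\circ Z)=\int(1-g)\,d\mu_1$. Moreover,*

$$\mathcal E(c_0,c_1)=\inf_{U\text{ upper}}\{c_0\mu_0(U)+c_1\mu_1(U^c)\},\tag{2.1}$$

$$R_p=\max_{0\le\pi\le1}\ p\int_0^1\mathcal E\bigl(\pi t^{p-1},(1-\pi)(1-t)^{p-1}\bigr)\,dt.\tag{2.2}$$

*The infimum defining $R_p$ may be restricted to rules $g\circ Z$ with $g$ increasing.*

Mo and Sinopoli [13] simplify secure estimators that are assumed to be symmetric and monotone. The point of Theorem 2.1 is that these restrictions cost nothing. The proof uses compression, a standard device for distant subsets of the Hamming cube; see Frankl and Füredi [14]. For binary data, the theorem removes the error term from the reduction to counts in [1, Section 3].

### 2.2 Upper bound

After at most $\ell$ replacements, the order statistic of rank $\ell+k$ lies between the clean order statistics of ranks $k$ and $2\ell+k$. The adversary attains all the upper bounds at once by overwriting the $\ell$ smallest observations with copies of the largest. The lower bounds are attained symmetrically. This gives the formulas for $\alpha$ and $\beta$, and "$\le$" in (2.1).

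### 2.3 Lower bound by compression

The errors of $\phi$ are the averages over $t\in(0,1)$ of the errors of $1\{\phi>t\}$. We may therefore take $\phi$ to be $\{0,1\}$-valued. Let $A_b$ be the set of $x$ such that $\phi=b$ throughout $N(x)$. After passing to Borel subsets of the same measure,

$$P_0^{\otimes n}(A_0)=1-\alpha(\phi),\qquad P_1^{\otimes n}(A_1)=1-\beta(\phi).$$

The two sets are *separated*: any $x\in A_0$ and $y\in A_1$ agree in fewer than $m$ positions. Otherwise $N(x)$ and $N(y)$ would meet.

Let $Q$ be the law of $L$ under $(P_0+P_1)/2$, and put $V(l,\xi)=Q([-\infty,l))+\xi Q(\{l\})$. For an independent uniform $\xi$, the variable $V(L,\xi)$ has a continuous distribution function $H_b$ under $P_b$. Thresholds on it are randomized likelihood ratio tests. The classical Neyman–Pearson lemma therefore gives, for Borel $S\subset\Omega$ and $v\in[0,1]$,

$$P_0(S)>H_0(v)\quad\Longrightarrow\quad P_1(S)\ge H_1(v).\tag{2.3}$$

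Choose a coordinate and change its space from $(\Omega,P_b)$ to $([0,1],H_b)$. Replace each section $S$ of $A_0$ and each section $S'$ of $A_1$ in that coordinate by

$$\{v:H_0(v)<P_0(S)\}\qquad\text{and}\qquad\{v:1-H_1(v)<P_1(S')\}.$$

The new sets are Borel and have the same measures as before. A new section is nonempty only if the old one was. By (2.3), two new sections meet only if the old ones did. Hence separation is preserved. The operation respects inclusion of sections, so it also preserves monotonicity in the coordinates already treated. After $n$ steps we have separated subsets of $[0,1]^n$, and $A_1$ is an upper set.

Let $\chi_b$ be the average of $1_{A_b}$ over coordinate permutations. If $x$ and $y$ share $m$ entries as multisets, then $\chi_0(x)+\chi_1(y)\le1$. To see this, align the shared entries and apply each permutation to both vectors. Put $\chi(v_1,\dots,v_m)=\chi_1(v_1,\dots,v_m,1,\dots,1)$. For every set $I$ of $m$ positions,

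$$\chi_0(x)\le1-\chi(x_I),\qquad \chi_1(y)\le\chi(y_I).$$

Define the increasing function $g(z)=\mathbb E\,\chi(V(z_1,\xi_1),\dots,V(z_m,\xi_m))$. Under $P_0$ let $I$ hold the $m$ largest values of $L$, and under $P_1$ the $m$ smallest, with ties broken by position. These choices do not involve the uniforms. Taking expectations gives

$$\int g\,d\mu_0\le\alpha(\phi),\qquad\int(1-g)\,d\mu_1\le\beta(\phi).$$

Since $g$ is an average of indicators of upper sets, (2.1) follows.

### 2.4 Power loss

Both worst-case risks are convex in $\phi$. By separation in the plane, $R_p$ is the maximum over $\pi$ of the least weighted risk with weights $\pi$ and $1-\pi$. The same holds within the convex class of rules $g\circ Z$. Decomposing $\phi$ into the sets $\{\phi>t\}$ bounds its weighted risk below by the integral in (2.2).

Conversely, choose upper sets $U_t$ that nearly attain the integrand. By uniform continuity of the coefficients, they can be taken piecewise constant in $t$. The function $g=\int_0^11_{U_t}\,dt$ is increasing. Since $t^{p-1}$ is increasing,

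$$g^p\le p\int_0^1t^{p-1}1_{U_t}\,dt,\qquad(1-g)^p\le p\int_0^1(1-t)^{p-1}1_{U_t^c}\,dt.$$

Thus $g\circ Z$ nearly attains the integral. □

## 3 The optimal test

The likelihood ratio $d\mu_1/d\mu_0$ is generally not monotone, so the constraint in (2.1) is active. We now solve the constrained problem.

### 3.1 Statement

Suppose $L$ is a function of a real statistic $x$ whose densities $f_0,f_1$ are positive and $C^1$ on $\mathbb R$. Write $F_b$ for the distribution functions and $\bar F_b=1-F_b$. Let $\lambda_b=f_b/\bar F_b$ be the hazard rates and $\rho_b=f_b/F_b$ the reversed hazard rates. Call the pair *regular* if

$$L'>0,\qquad \lambda_1/\lambda_0\ \text{ and }\ \rho_1/\rho_0\ \text{ are increasing}.$$

From now on order statistics are recorded on the $x$ scale. For $0\le k\le m$ put

$$\eta_k=k\rho_1-(k+2\ell)\rho_0,\qquad\zeta_k=(m-k)\lambda_0-(n-k)\lambda_1.$$

For $1\le k<m$, regularity gives points $u_k^0,v_k^0\in[-\infty,\infty]$ with

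$$\{\eta_k>0\}=(u_k^0,\infty),\qquad\{\zeta_k>0\}=(-\infty,v_k^0).\tag{3.1}$$

Both sequences decrease in $k$, strictly where they are finite. Choose a sequence $w_k$ with the same property such that $w_k$ lies between $u_k^0$ and $v_k^0$. For example, take $w_k=u_k^0$. Put

$$u_k=\min\{u_k^0,w_k\},\qquad v_k=\max\{v_k^0,w_k\},\qquad W_k=(u_k,v_k).$$

If $u_k^0<v_k^0$, the *window* $W_k$ is $(u_k^0,v_k^0)$. Otherwise it is empty and $u_k=v_k=w_k$. Set $u_0=v_0=\infty$ and $u_m=v_m=-\infty$. The sequences $u_k$ and $v_k$ again decrease, strictly where finite.

For $1\le k\le m$ let $\psi_k$ be locally Lipschitz, with $\psi_k(0)=0$ and

$$\psi_k'=1_{(u_k,\,v_{k-1})}\Bigl(L'+\zeta_k1_{W_{k-1}\setminus W_k}+\eta_{k-1}1_{W_k\setminus W_{k-1}}\Bigr).\tag{3.2}$$

Define

$$T(z)=\sum_{k=1}^m\psi_k(z_k).$$

A *threshold set* is a set $\{T>s\}$ or $\{T\ge s\}$ with $s\in[-\infty,\infty]$. The corresponding *threshold test* decides for $P_1$ when $Z$ lies in that set.

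**Theorem 3.1.** *For a regular pair, $\psi_k$ is strictly increasing on $(u_k,v_{k-1})$. For all $c_0,c_1\ge0$, a threshold test attains $\mathcal E(c_0,c_1)$, and*

$$\mathcal E(c_0,c_1)=\inf_s\{c_0\mu_0(T>s)+c_1\mu_1(T\le s)\}.$$

*For every rule $\phi$, some mixture of two threshold tests has errors at most $\alpha(\phi)$ and $\beta(\phi)$.*

Together with (2.2), this determines $R_p$ for every $p$. Huber's test [2] clips all observations to one interval, whereas here rank $k$ is clipped to $[u_k,v_{k-1}]$. The scores have closed forms, since $\eta_k$ and $\zeta_k$ are the logarithmic derivatives of $F_1^k/F_0^{k+2\ell}$ and $\bar F_1^{n-k}/\bar F_0^{m-k}$. The capacity theory of Huber and Strassen [15] leads one to expect a nested family of optimal tests, but does not identify it.

*Examples.* Two translates of a smooth density $f$ form a regular pair if $(\log f)''<0$ and the two rates $\lambda,\rho$ of $f$ are log-concave.

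For the standard normal law, $1/\lambda(x)=\int_0^\infty e^{-xt-t^2/2}dt$ is log-convex, and $\rho(x)=\lambda(-x)$. This covers two Gaussians with a common covariance, in any dimension.

For Gaussian scale batches of size $d\ge2$, the statistic $\log\|X\|^2$ is a translate of the law with density proportional to $\exp(dx/2-e^x)$. Here $1/\rho(x)=\int_0^\infty\exp\{-td/2+e^x(1-e^{-t})\}\,dt$ is log-convex. Also $(\log\lambda)'(x)=d/2-e^x+\lambda(x)$ is the mean residual life at $e^x$ of a gamma variable of shape $d/2\ge1$, which is nonincreasing. These pairs are therefore regular.

### 3.2 The order statistics as Markov chains

For $0\le k\le m$ put

$$D_{0,k}=\frac{n!\,F_0^{k+2\ell}}{(k+2\ell)!},\quad D_{1,k}=\frac{F_1^k}{k!},\quad E_{0,k}=\frac{\bar F_0^{m-k}}{(m-k)!},\quad E_{1,k}=\frac{n!\,\bar F_1^{n-k}}{(n-k)!}.$$

The proof uses only the following three properties. We will check them again in Section 5.

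**(P1)** The density of $\mu_b$ is $D_{b,0}(z_1)E_{b,m}(z_m)\prod_kf_b(z_k)$. For $1\le k\le m$,

$$D_{b,k}(x)=\int_{-\infty}^xD_{b,k-1}f_b,\qquad E_{b,k-1}(x)=\int_x^\infty E_{b,k}f_b.$$

**(P2)** We have $\eta_k=(\log(D_{1,k}/D_{0,k}))'$ and $\zeta_k=(\log(E_{1,k}/E_{0,k}))'$. Relation (3.1) holds with sequences that decrease, strictly where finite.

**(P3)** We have $L'>0$, $\;L'+\zeta_k\ge\zeta_{k-1}$ and $L'+\eta_{k-1}\ge\eta_k$.

In (P3), the two differences equal $(\log(\lambda_1/\lambda_0))'$ and $(\log(\rho_1/\rho_0))'$. Since $\zeta_{k-1}>0$ on $W_{k-1}$ and $\eta_k>0$ on $W_k$, property (P3) makes (3.2) positive on $(u_k,v_{k-1})$. This proves the first assertion of the theorem.

By (P1), the conditional survival function of $z_k$ given $z_1,\dots,z_{k-1}$ is $E_{b,k-1}(x)/E_{b,k-1}(z_{k-1})$. The conditional distribution function of $z_k$ given $z_{k+1},\dots,z_m$ is $D_{b,k}(x)/D_{b,k}(z_{k+1})$.

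### 3.3 Clipping loses nothing

Let $C(z)_k$ be $z_k$ clipped to $[u_k,v_{k-1}]$. Call coordinate $k$ *low* if $z_k\le u_k$, *high* if $z_k\ge v_{k-1}$, and *free* otherwise. The clipping points decrease in $k$ while $z_k$ increases. Hence the low coordinates form an initial segment and the high coordinates form a final segment.

We resample both segments, using independent uniforms $\xi_k,\xi_k'$. First, in increasing order of $k$, overwrite each high $z_k$ with the solution $x$ of

$$E_{b,k-1}(x)=\xi_k\,E_{b,k-1}(\max\{z_{k-1},v_{k-1}\}).$$

Then, in decreasing order of $k$, overwrite each low $z_k$ with the solution $x$ of

$$D_{b,k}(x)=\xi_k'\,D_{b,k}(\min\{z_{k+1},u_k\}).$$

Each step uses the current values of the coordinates. Call the resulting random map $\Theta_b$. It has four properties.

* It preserves $\mu_b$, because each pass draws a segment from its conditional law.
* For fixed uniforms it is increasing. This follows by induction along each pass, since high coordinates stay high and low coordinates stay low.
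* It depends on $z$ only through $C(z)$. The old high and low values are discarded, and a low $z_{k-1}$ does not affect the first pass because $u_{k-1}\le v_{k-1}$.
* We have $\Theta_1\le\Theta_0$. By (P2), $E_{1,k}/E_{0,k}$ is nonincreasing on $[v_k,\infty)$ and $D_{1,k}/D_{0,k}$ is nonincreasing on $(-\infty,u_k]$. From a common starting point, each step therefore gives no larger a solution for $b=1$ than for $b=0$. Induction completes the comparison.

For an upper set $U$, the random set $U'=\Theta_1^{-1}(U)$ is an upper set determined by $C$. Averaging over the uniforms gives

$$\mathbb E\mu_1(U')=\mu_1(U),\qquad\mathbb E\mu_0(U')\le\mathbb E\mu_0(\Theta_0^{-1}U)=\mu_0(U).$$

So in (2.1) we may assume that $U$ is determined by $C$. For such a set,

$$z\in U,\quad C(z)\le C(z')\quad\Longrightarrow\quad z'\in U.\tag{3.3}$$

Indeed, the coordinatewise minimum of $z$ and $z'$ has clipped value $C(z)$ and lies below $z'$.

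### 3.4 Cuts

Let $\mathcal K=\{1\le k\le m:v_k\le u_{k-1}\}$. It contains $1$ and $m$. For $k\in\mathcal K$ and $x\in[v_k,u_{k-1}]$, call $S_{k,x}=\{z_k>x\}$ a *cut*. The cuts are nested and run from $S_{1,\infty}=\varnothing$ to the whole space $S_{m,-\infty}$.

For a cut, $z_k\le x$ makes all earlier coordinates low, and $z_k'\ge x$ makes all later coordinates high. Hence

$$z_k\le x\le z_k'\quad\Longrightarrow\quad C(z)\le C(z').\tag{3.4}$$

This has two consequences. First, every cut is a threshold set up to a null set. For finite $x$, (3.4) shows that $T$ has a constant value $s$ on $\{z_k=x\}$. If $x<v_{k-1}$, strict monotonicity of $\psi_k$ gives $S_{k,x}=\{T>s\}$. Otherwise $x>u_k$, and $\{z_k\ge x\}=\{T\ge s\}$.

Second, (3.3) and (3.4) show that either $U\subset S_{k,x}$ or $U\supset\{z_k\ge x\}$. Thus $U$ is comparable with every cut. Up to a null set, either $U$ is itself a cut, or there are consecutive elements $k<k'$ of $\mathcal K$ such that

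$$S_{k,v_k}\subset U\subset S_{k',u_{k'-1}}.\tag{3.5}$$

It remains to optimize within the region between these two cuts,

$$G=\{z_k<v_k,\ z_{k'}>u_{k'-1}\}.$$

### 3.5 The likelihood ratio between two cuts

Suppose the low coordinates of $z$ are $1,\dots,i$ and the high ones are $j+1,\dots,m$. Put $x_-=\min\{z_{i+1},u_i\}$ and $x_+=\max\{z_j,v_j\}$. Integrating out the two segments by (P1) shows that the likelihood ratio of the clipped vector is

$$\mathcal L(z)=\frac{D_{1,i}(x_-)}{D_{0,i}(x_-)}\cdot\frac{E_{1,j}(x_+)}{E_{0,j}(x_+)}\prod_{i<r\le j}\frac{f_1(z_r)}{f_0(z_r)}.\tag{3.6}$$

We claim that $\log\mathcal L-T$ is constant on $G$.

If $k'=k+1$ and $W_k$ is empty, then $C$ is constant on $G$ and the claim is trivial. In all other cases $W_k,\dots,W_{k'-1}$ are nonempty, because $u_r\le u_{r-1}<v_r\le v_{r-1}$ for $k<r<k'$.

On $G$ the coordinates before $k$ are low and those after $k'$ are high. A coordinate can change status only at an endpoint of one of $W_k,\dots,W_{k'-1}$. When $z_j$ rises through $v_{j-1}$, the factor $f_1E_{1,j}/(f_0E_{0,j})$ in (3.6) is replaced by $E_{1,j-1}/E_{0,j-1}$. The two factors agree at that point, since there

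$$0=\zeta_{j-1}=\frac{f_0E_{0,j}}{E_{0,j-1}}-\frac{f_1E_{1,j}}{E_{1,j-1}}.$$

The identity $\eta_r(u_r)=0$ treats the lower endpoints in the same way. Hence $\mathcal L$ is continuous on $G$.

Off finitely many hyperplanes, the derivative of $\log\mathcal L$ in a low or high coordinate is zero. In a free coordinate $z_r$ it equals

$$L'(z_r)+\zeta_r(z_r)1\{z_r>v_r\}+\eta_{r-1}(z_r)1\{z_r<u_{r-1}\}.$$

On $G$ a free $z_r$ lies in $W_{r-1}\cup W_r$, so this expression is $\psi_r'(z_r)$. Since $G$ is convex, the claim follows.

Among sets that are determined by $C$ and satisfy (3.5), the best choice inside $G$ is $\{c_1\mathcal L>c_0\}$. By the claim, this is a threshold on $T$. The two bounding cuts are also threshold sets, so the whole rejection region is one.

Finally, the error pairs of threshold tests form a compact subset of the plane, since they are closed under monotone limits in $s$. The infimum is therefore attained. By separation, every pair $(\alpha(\phi),\beta(\phi))$ lies above a boundary point of their convex hull. Such a point is a mixture of two of them. This proves Theorem 3.1. □

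## 4 Normal means

For two normal means, symmetry locates the threshold. This yields an explicit minimax test and an explicit minimax estimator.

### 4.1 Statements

Let $P_0=N(-a,1)$ and $P_1=N(a,1)$ with $a>0$. Assume $m\ge2$, and put $h=\lfloor m/2\rfloor$ and $q=\Phi(-a)$. With $\lambda$ the standard normal hazard rate, the points in (3.1) are finite and satisfy

$$\frac{\lambda(v_k^0-a)}{\lambda(v_k^0+a)}=\frac{m-k}{n-k},\qquad u_k^0=-v_{m-k}^0.$$

Take $w_k=\max\{u_k^0,v_k^0\}$ for $k<m/2$, and $w_k=\min\{u_k^0,v_k^0\}$ for $k>m/2$. If $m$ is even, take $w_{m/2}=0$. This sequence is strictly decreasing, because $u_k^0+v_k^0>0$ for $k<m/2$.

The reflection $z\mapsto(-z_m,\dots,-z_1)$ then exchanges $\mu_0$ and $\mu_1$ and commutes with $C$. It changes the signs of $T$ and $\log\mathcal L$. The *central test* $\phi^\circ=(1+\operatorname{sgn}T(Z))/2$ has both errors equal to

$$R^\circ=\mu_0(T>0)+\tfrac12\mu_0(T=0).$$

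The *vote* follows the majority of the observed signs and returns $1/2$ on a tie.

**Theorem 4.1.** *If $q<h/(2h+2\ell)$, then $\min\{R^\circ,1/4\}\le R_1\le R^\circ$, and the vote has risk strictly above $R^\circ$. Otherwise $\phi^\circ$ is the vote and $R^\circ>1/4$. In particular, whenever $R^\circ\le1/4$, the central test is minimax and the vote is not.*

Now let the clean law be $N(\theta,1)$ with $\theta\in\mathbb R$ unknown. Following Huber [3], judge a possibly randomized estimator by

$$\sup_\theta\ \sup_{\text{adversaries}}\ \max\{\mathbb P(\hat\theta>\theta+a),\ \mathbb P(\hat\theta<\theta-a)\}.\tag{4.1}$$

The map $t\mapsto T(Z-t\mathbf 1)$ is continuous and nonincreasing, and it runs from $+\infty$ to $-\infty$. Its zeros form an interval $[\theta_-,\theta_+]$.

**Theorem 4.2.** *Suppose $R^\circ\le1/4$. The minimum of (4.1) over all estimators is $R^\circ$. It is attained by choosing $\theta_-$ or $\theta_+$ with a fair coin.*

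Huber [3] obtained his estimator from his clipped test by the same inversion. Only the test being inverted is new here.

### 4.2 Comparison with the vote

This subsection uses only (P1)–(P3) and the reflection symmetry. Note that $u_k=-v_{m-k}$, and that $\mathcal K$ is invariant under $k\mapsto m+1-k$.

Suppose $u_h^0\ge0$. If $m$ is odd, then $S_{h+1,0}$ is a cut and $u_{h+1}<0<v_h$. If $m$ is even, then $u_h=v_h=0$, both $S_{h,0}$ and $S_{h+1,0}$ are cuts, and $C$ is constant between them. In either case, (3.4) and $T(0)=0$ show that $\phi^\circ$ is the vote.

Suppose instead that $u_h^0<0$, so that $0\in W_h$. Let $k$ be the largest element of $\mathcal K$ with $k\le m/2$. The next element is $m+1-k$, since for odd $m$ we have $v_{h+1}=-u_h>u_h$. The region between the corresponding cuts is

$$G^\circ=\{z_k<v_k,\ z_{m+1-k}>-v_k\}.$$

Here $W_k$ is nonempty and $v_k>0$. The region is invariant under reflection, so Section 3.5 gives $\log\mathcal L=T$ on it. By (3.4), $T>0$ on $S_{k,v_k}$, and $T<0$ on its reflection. Hence $\phi^\circ$ minimizes $\alpha+\beta$ among increasing rules that are determined by $C$ and agree with $\phi^\circ$ off $G^\circ$. Any other minimizer agrees with it almost everywhere on $\{T\ne0\}$.

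The vote belongs to this class, because $0\in W_h$. Now take $z_1=\dots=z_h=-t$ and $z_{h+1}=\dots=z_m=t'$. For small $t>0$ and much smaller $t'>0$, this point lies in $G^\circ$ and has $T<0$, while the vote is at least $1/2$. The same holds in a neighborhood of the point. So the vote has strictly larger risk.

### 4.3 Proofs

*Proof of Theorem 4.1.* The inequality $u_h^0<0$ is equivalent to $\eta_h(0)>0$, that is, to $q<h/(2h+2\ell)$.

Assume that it holds. Take $k$ as in Section 4.2 and put $y=F_1(v_k)$. At $x=v_k>0$ we have $\lambda_0=\lambda(a+x)\ge\lambda(a-x)=\rho_1$. Therefore

$$\frac k{n-k}\le\frac{m-k}{n-k}=\frac{\lambda_1}{\lambda_0}\le\frac{\lambda_1}{\rho_1}=\frac y{1-y},$$

and so $y\ge k/n$. A binomial variable with integer mean has that mean as its median [16]. Every threshold set contained in $S_{k,v_k}$ thus has

$$\beta\ge\mu_1(z_k\le v_k)=\mathbb P(\mathrm{Bin}(n,y)\ge k)\ge\tfrac12.$$

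By reflection, every threshold set containing the other cut has $\alpha\ge1/2$. The remaining threshold sets have $\alpha+\beta\ge2R^\circ$. Theorem 3.1 now gives $R_1\ge\mathcal E(\frac12,\frac12)\ge\min\{R^\circ,1/4\}$. The comparison with the vote was proved in Section 4.2.

If the inequality fails, then $\phi^\circ$ is the vote. Let $X\sim\mathrm{Bin}(n,q)$. For even $m$ we have $nq\ge h$, so $R^\circ>\frac12\mathbb P(X\ge h)\ge1/4$. For odd $m$ we have $nq>h\ge1$, so $R^\circ=\mathbb P(X>h)\ge\mathbb P(X\ge nq)$. The last probability exceeds $1/4$ whenever $nq>1$ [17]. □

*Proof of Theorem 4.2.* Subtracting $\theta+a$ turns the clean law into $P_0$. The event $\theta_->\theta+a$ implies $T(Z-(\theta+a)\mathbf 1)>0$, and the event $\theta_+>\theta+a$ implies the weak inequality. The probability of overshooting is therefore at most $\alpha(\phi^\circ)=R^\circ$. Undershooting is symmetric.

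Conversely, let $a'>a$. Any estimator gives a test between the means $-a'$ and $a'$, which decides for $a'$ when $\hat\theta>0$. Both errors of this test are at most (4.1). The value $R_1$ is continuous in $a$, because the clean product laws are continuous in total variation. Let $a'\downarrow a$ and apply Theorem 4.1. □

## 5 The breakdown boundary

We return to the regime of [1, Theorem 3.2], where $m$ is fixed and the overlap is of order $1/n$. The limiting problem satisfies (P1)–(P3) even when the original pair is not regular.

### 5.1 Statements

Let the clean laws vary with $n$. Suppose that, for some $\Lambda>0$ and $0<\vartheta<1$ and every real $x$,

$$nP_0(L>x)\to M_0(x)=2\Lambda(1-\vartheta)e^{-\vartheta x},\qquad nP_1(L\le x)\to M_1(x)=2\Lambda\vartheta e^{(1-\vartheta)x}.\tag{5.1}$$

For normal means with $n\Phi(-a)\to\Lambda$, the normal tail estimate gives (5.1) with $\vartheta=1/2$.

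More generally, let $P_b=Q_b^{\otimes d}$, where $Q_0,Q_1$ are fixed, mutually absolutely continuous laws with a nonlattice log likelihood ratio. Then (5.1) holds whenever $n(1-\mathrm{TV}(P_0,P_1))\to2\Lambda$, with $\vartheta$ the minimizer of $\int dQ_0^{1-\vartheta}dQ_1^{\vartheta}$.

This is the calculation of Bahadur and Ranga Rao [18]. Under the $\vartheta$-tilted law, $L$ is a centered nonlattice random walk with some step variance $\varsigma^2$. Stone's local limit theorem [19] says that $\sqrt{2\pi d\varsigma^2}\,\mathbb P(L\in(x,x+t])$ tends to $t$ and is bounded uniformly in $x$. Undoing the tilt shows that the two tails are asymptotic to a common factor times $e^{-\vartheta x}/\vartheta$ and $e^{(1-\vartheta)x}/(1-\vartheta)$. Their sum at $x=0$ is the overlap.

In this section, $\mu_0$ is the law of the $m$ largest points of a Poisson process with intensity $f_0=-M_0'$. Likewise, $\mu_1$ is the law of the $m$ smallest points for the intensity $f_1=M_1'$. Define $T$ by (3.2), with

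$$L'=1,\qquad\eta_k=k(1-\vartheta)-f_0,\qquad\zeta_k=(m-k)\vartheta-f_1.$$

**Theorem 5.1.** *If $m$ is fixed and (5.1) holds, then*

$$\mathcal E(c_0,c_1)\to\mathcal E_\infty(c_0,c_1)=\inf_s\{c_0\mu_0(T>s)+c_1\mu_1(T\le s)\},$$

*and $R_p$ converges to the value of (2.2) at $\mathcal E_\infty$.*

For $\vartheta=1/2$ use the scale $x=L/2$. Then

$$u_k^0=\log(\Lambda/k),\qquad v_k^0=\log((m-k)/\Lambda).$$

Define $h$, $w_k$ and $R^\circ$ as in Section 4. Let $Y\sim\mathrm{Poisson}(\Lambda)$, and let $\Gamma_k$ be a gamma variable of shape $k$ and unit scale. The vote has limiting risk

$$R^{\rm vote}=\mathbb P(Y>m/2)+\tfrac12\mathbb P(Y=m/2).$$

By [1, Theorem 3.2], the limiting minimax absolute risk for binary data is $\min\{1/2,R^{\rm vote}\}$.

**Theorem 5.2.** *Let $\vartheta=1/2$ and $m\ge1$. If $\Lambda<h$, then*

$$\lim R_1=R^\circ<R^{\rm vote}\le\tfrac12.$$

*If $\Lambda\ge h$, then*

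$$\lim R_1=\begin{cases}\min\{\frac12,R^{\rm vote}\},&m=2h+1,\\[4pt]\frac12\inf_x\bigl[\mathbb P(\Gamma_h\le\Lambda e^x)+\mathbb P(\Gamma_{h+1}\le\Lambda e^{-x})\bigr],&m=2h.\end{cases}$$

For odd $m$, signs therefore suffice exactly when $\Lambda\ge h$. For even $m$ and $\Lambda>h$, the bracket equals $2R^{\rm vote}$ at $x=0$ and has negative derivative there. A test that counts observations above a nonzero level then has smaller total error than the vote, although the problem is symmetric.

The gain is large when $\Lambda$ is small. The vote has risk of order $\Lambda^{\lceil m/2\rceil}$. The test $1\{\sum z_k>0\}$ has risk $\mathbb P(\Gamma_1\cdots\Gamma_m<\Lambda^m)$, where the $\Gamma_k$ are now successive arrival times of a unit Poisson process. Their joint density is $e^{-y_m}$, so $\mathbb E(\Gamma_1\cdots\Gamma_m)^{-t}<\infty$ for $t<1$. Markov's inequality gives $\lim R_1\le\Lambda^{m-o(1)}$.

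### 5.2 Convergence

*Proof of Theorem 5.1.* By (5.1) and the Poisson limit for rare events, the finite-sample laws $\mu_{b,n}$ converge weakly to $\mu_b$. Fix $t>0$. For large $n$ they can be coupled within distance $t$ in every coordinate, except with probability $t$. For every upper set $U$,

$$\mu_b(U+t\mathbf 1)-t\le\mu_{b,n}(U)\le\mu_b(U-t\mathbf 1)+t.$$

Since $\mu_b$ has a density, translation is continuous in total variation. Convergence is therefore uniform over upper sets, and (2.1) and (2.2) pass to the limit.

The limiting pair satisfies (P1) and (P2) with

$$D_{0,k}=e^{-M_0},\quad D_{1,k}=\frac{M_1^k}{k!},\quad E_{0,k}=\frac{M_0^{m-k}}{(m-k)!},\quad E_{1,k}=e^{-M_1}.$$

The two differences in (P3) are $1-\vartheta$ and $\vartheta$. Sections 3.2–3.5 then show that a threshold set is optimal. □

### 5.3 An inequality for gamma tails

Put $\gamma_k(y)=y^ke^{-y}/(k-1)!$. The next lemma will exclude cuts away from the middle ranks.

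**Lemma 5.3.** *Let $k\ge1$ and $j\ge k+2$ be integers. If $0<B\le k$, $A\ge j-1$ and $\gamma_k(A)=\gamma_j(B)$, then $\mathbb P(\Gamma_j\le B)\ge\mathbb P(\Gamma_k>A)$.*

*Proof.* Put $\sigma=j+k-A-B$. We first show that $\sigma<0.6$.

Suppose not. Then $A\le A'=j+k-0.6-B$, and $\gamma_k(A)\ge\gamma_k(A')$ because $\gamma_k$ decreases on $[k,\infty)$. As a function of $B\in(0,k]$, the quantity $\log\{\gamma_k(A')/\gamma_j(B)\}$ has derivative $2-k/A'-j/B$. This is nonpositive by the arithmetic–geometric mean inequality, since $A'B\le k(j-0.6)$. The quantity is therefore at least

$$\Psi_j=\log\{\gamma_k(j-0.6)/\gamma_j(k)\}.$$

Using $\log(1+t)\ge2t/(2+t)$ for $t\ge0$, we get

$$\Psi_{k+2}=k\log\Bigl(1+\frac{1.4}k\Bigr)-1.4+\log\Bigl(1+\frac1k\Bigr)\ge\frac1{k+0.5}-\frac{0.98}{k+0.7}>0,$$

$$\Psi_{j+1}-\Psi_j=k\log\Bigl(1+\frac1{j-0.6}\Bigr)-1+\log\frac jk\ge\frac kj-1+\log\frac jk\ge0.$$

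This contradicts $\gamma_k(A)=\gamma_j(B)$. Hence $\sigma<0.6$, and consequently $A\ge k+1.4$.

Substitute $Be^{-y}$ in the lower gamma tail and $A(1+y)$ in the upper one. Since $\gamma_k(A)=\gamma_j(B)$,

$$\frac{\mathbb P(\Gamma_j\le B)}{\mathbb P(\Gamma_k>A)}=\frac{\int_0^\infty e^{-jy+B(1-e^{-y})}\,dy}{\int_0^\infty(1+y)^{k-1}e^{-Ay}\,dy}=\mathbb Ee^{\Delta(y)}.\tag{5.2}$$

Here $y$ has density proportional to the integrand of the denominator, and

$$\Delta(y)=\log(1+y)-\sigma y+(k-B)(y-1+e^{-y})-k\{\log(1+y)-1+e^{-y}\}.$$

For $y\ge0$,

$$y-\log(1+y)\le\frac{3y^2+y^3}{6(1+y)},\qquad\log(1+y)-1+e^{-y}\le\frac{y^3}{6(1+y)}.$$

To check these, multiply by $1+y$ and differentiate twice. The first becomes $2-(1+y)^{-1}\le1+y$. The second becomes $(1+y)^{-1}-y\le(1-y)e^{-y}$. This follows from $e^{-y}\ge1-y$ when $y\le1$, and from $e^{-y}\le1$ when $y\ge1$. Thus

$$\Delta(y)\ge0.4y-\frac{3y^2+(k+1)y^3}{6(1+y)}.$$

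Integration by parts gives

$$2\,\mathbb Ey=\mathbb E\frac{(A-k+1)y^2+Ay^3}{1+y}\ge\mathbb E\frac{2.4y^2+(k+1.4)y^3}{1+y}.$$

Combining the last two displays,

$$\mathbb E\Delta\ge\mathbb E\frac{y(2-y+2y^2)}{30(1+y)}>0.$$

Jensen's inequality in (5.2) completes the proof. □

### 5.4 Locating the threshold

*Proof of Theorem 5.2.* By symmetry, $\lim R_1=\frac12\mathcal E_\infty(1,1)$. Put $j=m+1-k$, $A=\Lambda e^x$ and $B=\Lambda e^{-x}$. The set $\{z_k>x\}$ has total error

$$J_k(x)=\mathbb P(\Gamma_k\le A)+\mathbb P(\Gamma_j\le B).$$

Its derivative $\gamma_k(A)-\gamma_j(B)$ has the sign of $\kappa_k(x)=\log\{\gamma_k(A)/\gamma_j(B)\}$. We have $\kappa_k'=m+1-A-B$, so $\kappa_k$ is strictly concave on $[0,\infty)$.

*Reduction to cuts.* The window $W_k$ is nonempty exactly when $k(m-k)>\Lambda^2$. If there are such indices, they form an interval $k_0\le k\le m-k_0$, and $k_0\in\mathcal K$. Put

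$$G_*=\{z_{k_0}<v_{k_0},\ z_{m+1-k_0}>-v_{k_0}\}.$$

The argument of Section 3.5 shows that $\mathcal L$ is continuous on $G_*$. This set consists of regions of the type $G$ and of slabs $\{v_k\le z_k\le u_{k-1}\}$ with $k\in\mathcal K$ and $k_0<k\le m-k_0$.

On a slab, (3.6) gives $\log\mathcal L=\kappa_k(z_k)$. At $x=v_k$ we have $A=m-k$ and $B<k$. At $x=u_{k-1}$ we have $B=k-1$ and $A<m-k+1$. Convexity of $A+B$ then gives $\kappa_k'>1$ across the slab.

Hence $\log\mathcal L$ is a strictly increasing function of $T$ on each piece. The pieces are ordered by $T$, and continuity extends the conclusion to $G_*$. Both functions change sign under reflection, so they have the same sign. The central test is therefore at least as good as every threshold set between the two cuts bounding $G_*$.

On each region of type $G$ outside $G_*$, the map $C$ is constant. So every other threshold set is a cut, up to a null set. If all windows are empty, this holds for every threshold set.

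*The cuts.* The two trivial sets have total error $1$. Suppose that a cut $S_{k,x}$ is optimal and $J_k(x)<1$. By reflection we may assume $k\le j$. Since $x$ minimizes $J_k$ over $\mathbb R$, we have $\kappa_k(x)=0$ and $\kappa_k'(x)\ge0$. There are three cases.

* If $j\ge k+2$, then $k<m/2$ and $x\ge v_k=\max\{u_k^0,v_k^0\}$. Thus $B\le k$ and $A\ge j-1$. Lemma 5.3 gives $J_k(x)\ge1$, a contradiction.
* If $j=k$, then $m=2h+1$, and $k\in\mathcal K$ requires $\Lambda\ge h$. The function $\kappa_k$ is odd, so by concavity its derivative is negative at every nonzero root. Hence $x=0$ and the cut is the vote.
* If $j=k+1$, then $m=2h$ and $k=h$. Suppose $\Lambda<h$. Then $x\ge v_h>0$. At $v_h$ we have $A=h>B$, so $\gamma_h(A)=\gamma_{h+1}(h)>\gamma_{h+1}(B)$ and $\kappa_h(v_h)>0$. By concavity every later root has negative derivative. So this case also requires $\Lambda\ge h$.

When $\Lambda\ge h$, the central test is the vote, by Section 4.2 for $m\ge2$ and trivially for $m=1$. The two formulas follow, using $J_h(0)=2R^{\rm vote}$ and $J_h(\infty)=1$ in the even case.

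When $\Lambda<h$, the limit is $\min\{R^\circ,1/2\}$, and Section 4.2 gives $R^\circ<R^{\rm vote}$. It remains to show that $R^{\rm vote}\le1/2$. Identity (5.2) also applies with $A=B=k=h$ and $j=h+1$. Then $\sigma=1$ and $\Delta\le0$, since $1-e^{-y}\le\log(1+y)\le y$. This says that $\mathbb P(Y>h)\le\mathbb P(Y<h)$ at $\Lambda=h$. Hence $R^{\rm vote}\le1/2$ at $\Lambda=h$ for both parities, and by monotonicity also for $\Lambda<h$. □

## 6 Verification and scope

The proofs use no computer calculation. Three special cases give direct checks on the construction.

* With $\ell=0$, every window is the whole line and (3.2) gives the ordinary log likelihood ratio.
* With $m=1$, the rule thresholds the median. This is the case treated in [4].
* With $m=2$, $\vartheta=1/2$ and $\Lambda<1$, the event $T>0$ is $\{z_1>\log\Lambda,\ z_1+z_2>0\}$. Up to a null set, $T=0$ exactly when $z_1\le\log\Lambda$ and $z_2\ge-\log\Lambda$.

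In the last case, integration gives

$$\lim R_1=\int_0^1e^{-y}\min\{y,\Lambda^2/y\}\,dy+\frac{\Lambda^2}{2e}.$$

At $\Lambda=1$ this meets the binary value $1-3/(2e)$. At $\Lambda=1/2$ it is about $0.221$, against $0.230$ for the sign of the trimmed sum and $0.242$ for the vote.

Two cases are not made fully explicit. For pairs that are not regular, including those whose likelihood ratio has atoms, Theorem 2.1 is exact but leaves an optimization over upper sets. For normal means at finite $n$ with $R^\circ>1/4$, Theorem 3.1 gives the exact risk as a minimum over one threshold, but I have located that threshold only in the limit of Theorem 5.2.
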